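# Guessing Any Row-Space Invariant of a Random Matrix over a Finite Field Is as Hard as Worst-Case Rank, Assuming Trapdoored Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaikuntanathan and Zamir used trapdoored matrices to show that several named problems in linear algebra are as hard on average as in the worst case. We ask whether *any* fact about the row space of a random matrix is easier to guess than a rank is to compute. We work over a fixed finite field and assume trapdoored matrices secure against polynomial-size circuits, which follow from low-noise LPN.

Let $f$ be an arbitrary function of the row space of an $n\times m$ matrix. Suppose that an algorithm running in time $T$ guesses $f$ on a uniformly random matrix with advantage $\varepsilon$ over the best constant guess, where $m,T,1/\varepsilon\le\mathrm{poly}(n)$. We show that the rank of **every** $n\times n$ matrix can then be computed in randomized time $\tilde O\big((T+n^{1+\delta}(n+m))/\varepsilon^2\big)$, for any constant $\delta>0$. If the guesser is given as a circuit, a quantum reduction of the same cost finds the whole solution of any nonsingular linear system.

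Under the same assumption, we prove the analogous reduction from rank for all invariants of a constant number of bilinear or quadratic forms. We also lower the success probability required by worst-case to average-case reductions for the determinant.

## 1 Introduction

A system of linear equations describes its solution set, and a generator matrix describes a code. Most questions about such a matrix concern the object described, so their answers do not change under row operations. The usual way to answer them is elimination, which takes time $n^{\omega+o(1)}$ on an $n\times O(n)$ matrix, where $\omega$ is the exponent of matrix multiplication. Reading the matrix takes only $O(n^2)$ time.

Vaikuntanathan and Zamir [VZ] showed that cryptography can explain why random inputs do not make certain of these questions easier. Their tool is a *trapdoored matrix*: a pseudorandom matrix whose sampler can multiply it by any vector in nearly linear time. They used it to reduce the worst case to the average case for inversion, linear systems and the determinant. Each reduction rests on an identity special to its problem, such as $\det(RA)=\det R\cdot\det A$.

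This leaves a broader possibility open. Some less familiar statistic of a random linear system might be cheap, such as the parity of the weight of its solution. Or there might be a fast hash function that tends to give the same value on two bases of the same code. We therefore ask:

> *Is there any function of the row space of a random matrix that can be guessed substantially faster than a worst-case rank can be computed?*

Over a fixed finite field, and assuming trapdoored matrices, the answer for constant advantage is no. Like Rice's theorem [Ric], the result covers all nontrivial properties of the described object at once. It has two main features.

- **Generality:** The function need not be algebraic, verifiable, or efficiently computable. The reduction never uses its definition.
- **Tightness:** Singularity is itself such a function. So the result identifies the exponent of the easiest one.

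### 1.1 Invariants of Random Matrices

Call a function $f$ on $\mathbb F^{n\times m}$ a *row invariant* if $f(SX)=f(X)$ for every $S$ of determinant one. Every function of the row space is a row invariant. Examples include:

- *Linear systems.* For $X=[A\mid b]$, any function of the solution set of $Ax=b$.
- *Linear codes.* Any entry of the reduced echelon form, the dimension of the hull $C\cap C^\perp$, and any function of the weight enumerator.
- *Pencils.* For $X=[A\mid B]$, any function of the polynomial $\det(tA-B)$.
- *Minors.* Any function of the $n\times n$ minors of $X$.

Some invariants are easy to compute, such as whether $X$ has a zero column. That one is almost constant on random inputs. We therefore measure a guesser by its *advantage*: its success probability on a uniform input, minus that of the best constant guess.

### 1.2 Our Results

Throughout, $\mathbb F$ is a fixed field with $q$ elements and $\delta>0$ is an arbitrarily small constant. The quantities $m$, $T$ and $1/\varepsilon$ are polynomially bounded, and guessers are assumed to achieve their advantage in all sufficiently large dimensions. Trapdoored matrices are required to fool polynomial-size circuits (Definition 2.1).

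**Theorem (Section 3).** *Assume trapdoored matrices over $\mathbb F$. If some row invariant of a uniform $n\times m$ matrix can be guessed with advantage $\varepsilon$ in time $T$, then the rank of any $n\times n$ matrix can be computed with high probability in time $\tilde O\big((T+n^{1+\delta}(n+m))/\varepsilon^2\big)$.*

A matrix can also describe a bilinear form, on which a change of variables acts by $X\mapsto SXS^{\mathsf T}$. The same phenomenon occurs for this action.

**Theorem (Section 4).** *Assume trapdoored matrices over $\mathbb F$, fix $k\ge 1$, and put $N=(k+3)(n+1)$. Suppose that some invariant of $k$ uniform bilinear or quadratic forms in $N$ variables, under simultaneous change of variables, can be guessed with advantage $\varepsilon$ in time $T$. Then the rank of any $n\times n$ matrix can be computed with high probability in time $\tilde O\big((T+n^{2+\delta})/\varepsilon^2\big)$.*

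A few classical calls to a one-bit guesser reveal only a few bits. Quantum calls can reveal an entire solution vector.

**Theorem (Section 5.1).** *Assume trapdoored matrices over $\mathbb F$. If some row invariant of a uniform $n\times m$ matrix can be guessed with advantage $\varepsilon$ by classical circuits constructible in time $T$, then a quantum algorithm solves any nonsingular system of $n-1$ linear equations with high probability in time $\tilde O\big((T+n^{1+\delta}(n+m))/\varepsilon^2\big)$.*

These results are reductions, not unconditional lower bounds. They have content when the stated running time is below $n^\omega$.

**An Overview of the Techniques.** An arbitrary invariant satisfies no useful identity, so we cannot read the answer to a worst-case instance from its value. We instead encode the answer in the *relation between two* queries.

Suppose we want to know whether a vector $v$ lies in the span of the rows of a matrix $h$. Draw a random matrix $R$ and a random row $w$, and form
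$$X=\begin{pmatrix}hR\\ w\end{pmatrix},\qquad X'=\begin{pmatrix}hR\\ w+vR\end{pmatrix}.$$
If $v$ is in the span, then $X'$ comes from $X$ by a row operation, and all invariants agree. If $v$ and the rows of $h$ are independent, then $X$ is uniform and $X'$ is $X$ with its last row resampled.

It remains to show that every invariant notices the resampling of a single row. For general functions of $n$ rows, one row may account for only a $1/n$ fraction of the variance. Such a loss would be fatal, since elimination takes less than $n^3$ time. For invariants, we show that every row accounts for at least half of the variance.

The guesser itself is not invariant, so we average it over random changes of basis. Trapdoors make both this averaging and the product $hR$ affordable.

For forms there is a further obstacle. The natural queries contain $hRh^{\mathsf T}$, which a trapdoor for $R$ does not help us compute. We replace that block by zero. A second moment calculation shows that the resulting isotropic subspace is statistically invisible to invariants.

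### 1.3 Applications

#### 1.3.1 The Exponent of the Easiest Invariant

Let $\omega_{\rm rk}\in[2,\omega]$ be the randomized worst-case exponent of rank over $\mathbb F$. Assume trapdoored matrices, and let $n\le m=O(n)$. Then the infimum of the exponents at which *some* row invariant can be guessed with constant advantage is exactly $\omega_{\rm rk}$. The same lower bound applies to any algorithm whose constant-length output is noticeably correlated with the row space (Corollary 3.6).

#### 1.3.2 Thresholds for the Determinant

Over $\mathbb F_2$, the determinant reduction of [VZ] needs success probability above roughly $0.904$. Assuming trapdoored matrices, our first theorem needs only a constant improvement over always answering zero, which succeeds with probability roughly $0.711$.

For large fields, [VZ] need probability approaching $3/4$ and suggest that $1/2$ is the right threshold. Hhan and Lee [HL] reach $1/2+\varepsilon$ for large $q$. Under the trapdoor assumption, Theorem 5.2 gives the threshold $s+(1-s)/\ell$ for every $q\ge3$. Here $s$ is the probability of singularity and $\ell$ is the least prime factor of $q-1$. In characteristic two this is at most $1/3+O(1/q)$.

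### 1.4 Related Work

Trapdoored matrices were introduced by Vaikuntanathan and Zamir [VZ] and by Braverman and Newman [BN]. Hhan and Lee [HL] constructed trapdoored invertible matrices through the Bruhat decomposition, and Lemma 2.2 is their construction applied to a generic family. Braverman, Jain and Newman [BJN] study another candidate on $SL_n$.

Self-correction in linear algebra goes back to Blum, Luby and Rubinfeld [BLR], and has been developed extensively for matrix multiplication [AGGS, HS]. Two recent papers [CMS, OSG] study hardness amplification for particular problems, including random linear systems. We know of no earlier reduction that applies to arbitrary invariants.

Several of our ingredients are standard:

- Multiplying by random matrices to hide everything but the rank is familiar from randomizing polynomials [IK] and fine-grained cryptography [DVV].
- Lemma 3.2 is a form of the spectral expansion of the Grassmann graph. Fourier analysis of basis-invariant functions is developed much further in [KMS].
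- Lemma 3.4 uses Levin's method of dividing work among scales [Lev].
- Isotropic subspaces of generic tuples of forms are studied in [BGH], and a planted version in [LQTZ].
- Section 5.1 uses Fourier sampling as in the quantum Goldreich–Levin algorithm [AC]. See [AGGSS] for other quantum worst-case to average-case reductions.

## 2 Trapdoored Matrices and Invariants

Classical algorithms run on a randomized word RAM. The notation $\tilde O$ hides powers of $\log n$, and "with high probability" means with negligible error. The reductions are given the values of $m$, $T$ and $\varepsilon$.

### 2.1 The Assumption

**Definition 2.1 (Trapdoored Matrices).** We say that *trapdoored matrices exist over $\mathbb F$* if, for every $\delta>0$, there is a sampler with the following properties. On input $n$, it runs in time $O(n^{2+\delta})$ and outputs a linear circuit of size $O(n^{1+\delta})$. The circuit computes $x\mapsto Mx$ for some $M\in\mathbb F^{n\times n}$, and no polynomial-size circuit family distinguishes $M$ from uniform with non-negligible advantage.

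The construction in [VZ, Section 3] meets this definition under the following form of learning parity with noise (LPN). For every constant $0<\beta<1$, polynomially many samples $(a,\langle a,s\rangle+e)$ with $a,s$ uniform in $\mathbb F^\lambda$ are pseudorandom to polynomial-size circuits. Here $e$ is a uniform nonzero element with probability $\lambda^{-\beta}$ and is zero otherwise.

Reversing the wires of a linear circuit gives a circuit for the transpose, so a trapdoor supports multiplication on either side. We also need trapdoors for $SL_n=SL_n(\mathbb F)$.

**Lemma 2.2 (after [HL]).** *If trapdoored matrices exist over $\mathbb F$, then Definition 2.1 can also be met with $M$ indistinguishable from a uniform element of $SL_n$.*

*Proof.* Let $U$ be the group of upper unitriangular matrices. To imitate a uniform element of $U$, round $n$ up to a power of two and halve the diagonal blocks repeatedly until they have size at most $n^\delta$. Use independent trapdoored matrices for the off-diagonal blocks and uniform unitriangular matrices for the final diagonal blocks. Then keep the leading $n\times n$ submatrix.

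The circuit size is $O(n^{1+\delta})$ and the sampling time is $O(n^{2+\delta})$. Each trapdoored block has size at least $n^\delta/2$, so a hybrid argument gives indistinguishability.

By the Bruhat decomposition, $SL_n$ is the disjoint union of the sets $UWU$, where $W$ ranges over monomial matrices of determinant one. Moreover $|UWU|=|U|\,q^{\operatorname{inv}(W)}$, where $\operatorname{inv}$ counts the inversions of the underlying permutation.

Choose that permutation with probability proportional to $q^{\operatorname{inv}}$. This takes $\tilde O(n^2)$ time with negligible error, because the entries of its inversion table are independent truncated geometric variables. Choose the nonzero entries of $W$ uniformly subject to $\det W=1$. For independent uniform $U_1,U_2\in U$, the product $U_1WU_2$ is then uniform in $SL_n$. Finally, replace $U_1$ and $U_2$ by their imitations. ∎

**Lemma 2.3 (Replacement).** *Assume trapdoored matrices over $\mathbb F$. Consider a $\mathrm{poly}(n)$-time algorithm that draws independent uniform matrices from $SL_N$ with $N=\Theta(n)$, and from $\mathbb F^{n\times b}$ or $\mathbb F^{b\times n}$. Any of these can be replaced by trapdoored matrices while changing the probability of each output negligibly, uniformly over all inputs.*

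*A replacement of shape $n\times b$ or $b\times n$ takes time $O(n^{1+\delta}(n+b))$ to sample and time $O(n^\delta(n+b))$ to multiply by a vector.*

*Proof.* Cut rectangular matrices out of $\lceil b/n\rceil$ independent square ones, and replace the matrices one at a time. A non-negligible change on some sequence of inputs and outputs would give a polynomial-size distinguisher with those inputs and outputs as advice. ∎

### 2.2 Invariants and Observers

We consider two actions of $SL_N$, with $N\ge2$, on a vector space $E$.

- **Rows:** $E=\mathbb F^{N\times m}$ and $S\cdot X=SX$.
- **Forms:** $E=(\mathbb F^{N\times N})^k$ and $S\cdot(X_1,\dots,X_k)=(SX_1S^{\mathsf T},\dots,SX_kS^{\mathsf T})$.

**Definition 2.4 (Advantage).** A function $f$ on $E$ is an *invariant* if $f(S\cdot X)=f(X)$ for all $S$ and $X$. An algorithm $\mathcal B$ guesses $f$ with *advantage* $\varepsilon$ if, for uniform $X$,
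$$\Pr[\mathcal B(X)=f(X)]\ \ge\ \max_z\Pr[f(X)=z]+\varepsilon .$$

Our proofs need only a weaker property, which does not mention $f$.

**Definition 2.5 (Signal).** An *observer* is a randomized algorithm $\mathcal A_r:E\to\{\pm1\}$. It has private coins and a random string $r$ that may be reused between calls. Put
$$P_r(X)=\mathbb E\,[\mathcal A_r(S\cdot X)],$$
where the expectation is over uniform $S\in SL_N$ and the private coins. The *signal* of the observer is $\sigma=\big(\mathbb E_r\operatorname{Var}_X P_r(X)\big)^{1/2}$, with $X$ uniform.

Each $P_r$ is an invariant with values in $[-1,1]$. By a *probe* of $(r,X)$ we mean a run of $\mathcal A_r(S\cdot X)$ with fresh $S$ and fresh private coins. A probe is an unbiased estimate of $P_r(X)$.

**Lemma 2.6.** *Let $\mathcal B$ run in time $T$. Let $\mu_X$ be the distribution of $\mathcal B(S\cdot X)$, and let $\mu=\mathbb E_X\mu_X$. There is an observer running in time $O(T)$ with $\sigma^2=\mathbb E_X\|\mu_X-\mu\|_2^2$. If $\mathcal B$ guesses an invariant with advantage $\varepsilon$, then $\sigma\ge\varepsilon$.*

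*Proof.* Encode the outputs of $\mathcal B$ as bit strings of one fixed length, and let $\mathcal A_r(X)=(-1)^{\langle r,\mathcal B(X)\rangle}$. The formula for $\sigma^2$ is Parseval's identity in the variable $r$.

Since $f$ is invariant and $S\cdot X$ is uniform, the success probability of $\mathcal B$ equals $\mathbb E_X\,\mu_X(f(X))$. Also,
$$\mathbb E_X\,\mu(f(X))=\sum_z\mu(z)\Pr[f(X)=z]\le\max_z\Pr[f(X)=z].$$
Subtracting gives $\varepsilon\le\mathbb E_X\|\mu_X-\mu\|_\infty\le\sigma$. ∎

## 3 Worst-Case Rank from Any Row Invariant

**Theorem 3.1.** *Assume trapdoored matrices over the fixed finite field $\mathbb F$. Let $\delta>0$ and let $m,T,1/\varepsilon\le\mathrm{poly}(n)$. Suppose that, for all large $n$, a time-$T$ algorithm guesses a row invariant on $\mathbb F^{n\times m}$ with advantage $\varepsilon$, or more generally is an observer with signal at least $\varepsilon$. Then the rank of **any** $A\in\mathbb F^{n\times n}$ can be computed with high probability in time*
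$$\tilde O\big((T+n^{1+\delta}(n+m))/\varepsilon^2\big).$$

Sections 3.1 and 3.2 treat both actions, so that Section 4 can reuse them.

### 3.1 Invariants Are Sensitive to a Single Row

We call some coordinates of $E$ *outer*. For rows, these are the entries of the last row. For forms, they are the entries of the last row and last column of each matrix. A pair of *neighbors* $(X,X')$ is obtained by drawing $X$ uniformly and resampling its outer coordinates to get $X'$.

**Lemma 3.2.** *For either action, every invariant $P:E\to\mathbb R$ satisfies*
$$\mathbb E_{\text{neighbors}}\big(P(X)-P(X')\big)^2\ \ge\ 2\Big(1-\frac1q\Big)\operatorname{Var}P\ \ge\ \operatorname{Var}P .$$

*Proof.* Fix a nontrivial additive character $\psi$ of $\mathbb F$. Write $P(X)=\sum_{Y\in E}\hat P(Y)\psi(\langle Y,X\rangle)$, where the pairing is entrywise. Averaging over the outer coordinates keeps exactly those characters whose outer coordinates vanish. Hence
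$$\mathbb E\big(P(X)-P(X')\big)^2=2\sum_Y|\hat P(Y)|^2\cdot\mathbf 1[\,Y\text{ has a nonzero outer coordinate}\,].\tag{1}$$

Both actions satisfy $\langle Y,S\cdot X\rangle=\langle S^{\mathsf T}\cdot Y,X\rangle$. Since $P$ is invariant, $\hat P$ is therefore constant on orbits. So in (1) we may replace each indicator by its average over the orbit of $Y$.

Fix $Y\ne0$, draw $S$ uniformly, and let $u$ be its last row. Then $u$ is a uniform nonzero vector. If the outer coordinates of $S\cdot Y$ vanish, then $uY=0$ in the case of rows. In the case of forms, $uY_iS^{\mathsf T}=0$, and thus $uY_i=0$, for all $i$. Either condition confines $u$ to a proper subspace, so it has probability at most $(q^{N-1}-1)/(q^N-1)<1/q$.

The right side of (1) is thus at least $2(1-1/q)\sum_{Y\neq0}|\hat P(Y)|^2=2(1-1/q)\operatorname{Var}P$. ∎

### 3.2 From Pairs of Queries to Rank

**Definition 3.3 (Pair Sampler).** A *pair sampler* takes $h\in\mathbb F^{(n-1)\times n}$ and $v\in\mathbb F^{1\times n}$ and outputs a random pair $(X,X')\in E^2$ with two properties.

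1. If $v$ is in the row space of $h$, then $X$ and $X'$ always lie in the same orbit.
2. If $v$ and the rows of $h$ form a basis, then every invariant $P:E\to[-1,1]$ satisfies
$$\mathbb E\big(P(X)-P(X')\big)^2\ge\operatorname{Var}P-2q^{-n/2}.$$

Nothing is required on other inputs.

**Lemma 3.4.** *Given a pair sampler and an observer with signal at least $\varepsilon\ge1/\mathrm{poly}(n)$, the two cases of Definition 3.3 can be distinguished with high probability using $\tilde O(1/\varepsilon^2)$ sampled pairs and probes.*

*Proof.* For a random triple $(r,X,X')$, let $D=|P_r(X)-P_r(X')|\in[0,2]$. In the first case $D=0$ always. In the second, $\mathbb ED^2\ge\varepsilon^2/2$ for large $n$.

Put $J=\lceil\log_2(2/\varepsilon)\rceil$ and $\gamma_j=2^{-j}$. Splitting the range of $D$ into dyadic intervals gives
$$\mathbb ED^2\le\frac{\varepsilon^2}4+\sum_{j=0}^J4\gamma_j^2\Pr[D\ge\gamma_j].$$
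So in the second case some $j\le J$ satisfies
$$\Pr[D\ge\gamma_j]\ \ge\ p_j:=\frac{\varepsilon^2}{16(J+1)\gamma_j^2}.$$

Let $L=\lceil\log^2n\rceil$. For each $j\le J$, draw $\lceil L/p_j\rceil$ independent triples. For each triple, estimate $P_r(X)$ and $P_r(X')$ with error less than $\gamma_j/4$, using $O(L/\gamma_j^2)$ probes. By Hoeffding's inequality, all estimates are this accurate with high probability. Report the second case if some pair of estimates at scale $j$ differs by more than $\gamma_j/2$.

With accurate estimates, this never happens in the first case. In the second case, except with probability $e^{-L}$, some triple at the good scale has $D\ge\gamma_j$ and is detected. The number of probes is $O\big(\sum_j(1+L/p_j)L/\gamma_j^2\big)=\tilde O(1/\varepsilon^2)$. ∎

**Lemma 3.5.** *Under the hypotheses of Lemma 3.4, the rank of any $A\in\mathbb F^{n\times n}$ can be computed with high probability. The algorithm uses $\tilde O(1/\varepsilon^2)$ sampled pairs and probes, $\tilde O(1)$ products with uniform matrices of size at most $n\times n$, and $\tilde O(n^2+1/\varepsilon^2)$ further time.*

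*Proof.* We first decide singularity. Let $a_1,\dots,a_n$ be the rows of $A$. Draw uniform $c_1,\dots,c_{n-1}\in\mathbb F$, let $h$ have rows $h_i=a_i+c_ia_n$, and let $v=a_n$.

If $A$ is nonsingular, then $(h,v)$ is always in the second case of Definition 3.3. If $A$ is singular, take $y\neq0$ with $\sum_iy_ia_i=0$. Then
$$\sum_{i<n}y_ih_i=\Big(\sum_{i<n}y_ic_i-y_n\Big)v .$$
The coefficient of $v$ is either uniform in $\mathbb F$ or a nonzero constant. So $(h,v)$ is in the first case with probability at least $1/2$.

Run the test of Lemma 3.4 for $L$ independent choices of the $c_i$, and declare $A$ singular if any run reports the first case. This is correct with high probability. Inputs outside the two cases arise only when $A$ is singular, so the behavior of the test on them cannot cause an error.

To compute the rank, we test whether $\operatorname{rank}A\ge j$. Draw uniform $R_1\in\mathbb F^{j\times n}$ and $R_2\in\mathbb F^{n\times j}$, and test the $n\times n$ matrix $(R_1AR_2)\oplus I_{n-j}$ for singularity.

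If $\operatorname{rank}A<j$, this matrix is always singular. Otherwise $R_1A$ has rank $j$ with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. In that event $R_1AR_2$ is uniform, and so is nonsingular with probability more than $1/4$. Repeating $O(L)$ times and using binary search on $j$ finishes the proof. ∎

### 3.3 The Reduction

*Proof of Theorem 3.1.* By Lemma 2.6 we have an observer with signal at least $\varepsilon$. Take $N=n$. Given $(h,v)$, draw uniform $R\in\mathbb F^{n\times m}$ and $w\in\mathbb F^{1\times m}$, and output
$$X=\begin{pmatrix}hR\\ w\end{pmatrix},\qquad X'=\begin{pmatrix}hR\\ w+vR\end{pmatrix}.\tag{2}$$

If $v=yh$, then $X'=\begin{pmatrix}I&0\\ y&1\end{pmatrix}X$, so the two matrices lie in one orbit. If $v$ and the rows of $h$ form a basis, then $hR$, $vR$ and $w$ are independent and uniform. The output is then exactly a pair of neighbors, and Lemma 3.2 applies. Thus (2) is a pair sampler.

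Lemma 3.5 now gives a polynomial-time rank algorithm that is correct with high probability on every input. Apply Lemma 2.3 to the matrices $R$, $R_1$, $R_2$ and to the matrix $S$ in each probe.

After the replacement, a sampled pair needs $n$ products of a vector with $R$. A probe needs $m$ products of $S$ with a vector and one call to the observer. Including sampling, each costs $O(T+n^{1+\delta}(n+m))$. Each product $R_1AR_2$ costs $O(n^{2+\delta})$. Summing these costs gives the stated bound. ∎

**Corollary 3.6.** *Assume trapdoored matrices over $\mathbb F$, and let $n\le m=O(n)$. Let $\mathcal B$ run in time $O(n^\tau)$ on a uniform $X\in\mathbb F^{n\times m}$. Suppose that one of the following holds for all large $n$:*

1. *$\mathcal B$ guesses a row invariant with advantage $\Omega(n^{-\gamma})$.*
2. *$\mathcal B$ outputs $O(1)$ bits, and the pair consisting of $\mathcal B(X)$ and the row space of $X$ is at statistical distance $\Omega(n^{-\gamma})$ from the product of its marginals.*

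*Then $\omega_{\rm rk}\le\max(\tau,2)+2\gamma$. The infimum of the exponents $\tau\geq 2$ for which (1) is possible with $\gamma=0$ equals $\omega_{\rm rk}$, and (1) is impossible with $\gamma=0$ and $\tau<2$.*

*Proof.* The row space is determined by the orbit, so the distance in (2) is at most $\frac12\mathbb E\|\mu_X-\mu\|_1=O(\sigma)$. In both cases Lemma 2.6 gives signal $\Omega(n^{-\gamma})$, and Theorem 3.1 gives the inequality.

For the converse, consider the invariant that says whether the first $n$ columns are dependent. Its probability is bounded away from $0$ and $1$, so a rank algorithm guesses it with constant advantage.

It remains to exclude $\tau<2$. Fix the coins and the string $r$ of the observer, so that it is a decision tree $g$ reading at most $t=\tilde O(n^\tau)$ entries. Its Fourier coefficients vanish on matrices $Y$ with more than $t$ nonzero entries. Averaging $g$ over $SL_n$ replaces each coefficient by its orbit average. By Cauchy–Schwarz, the variance of the averaged function is therefore at most the maximum, over nonzero orbits, of the fraction of the orbit on which $\hat g$ is nonzero. We bound the contributions of high and low rank separately.

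Fix a constant $\theta$ with $\max(\tau-1,0)<\theta<1$. If $Y$ has rank at least $n^\theta$, it has that many nonzero columns. Each corresponding column of $SY$ is a uniform nonzero vector, so $SY$ has $\Omega(n^{1+\theta})>t$ nonzero entries except with probability $2^{-\Omega(n)}$. These orbits contribute $o(1)$ to the variance.

The part of the averaged function with rank between $1$ and $n^\theta$ is an invariant $Q$ of mean zero, and $\|Q\|_2^2=\mathbb E[gQ]$. We bound this correlation in the next paragraph, and obtain $\|Q\|_2=o(1)$. The signal is then $o(1)$, as required.

Modify the tree so that, once it has read $n/2$ entries of a column, it reads the whole column. At a leaf, at most $2t/n$ columns are complete, and every other column has at least $n/2$ unread entries. Call the leaf *regular* if its complete columns are linearly independent. A column is completed with $n/2$ fresh entries, so all but a $2^{-\Omega(n)}$ fraction of inputs reach a regular leaf. Let $Q_C=\mathbb E[Q\mid\text{columns in }C]$, which is again invariant. Since $SL_n$ is transitive on independent tuples of fewer than $n$ vectors, $Q_C$ is constant on such tuples, and hence is $2^{-\Omega(n)}$ there when $|C|\le 2t/n$. Now fix the set $C$ of complete columns and consider $Q-Q_C$. Each of its characters has a nonzero column outside $C$. The indicator of the leaves with complete set $C$, multiplied by $g$, has only characters whose columns outside $C$ have weight at most the completion threshold. We are free to lower that threshold from $n/2$ to $n/4$, which changes only the constants above. A uniform nonzero column has weight at most $n/4$ with probability $2^{-\Omega(n)}$, so Cauchy–Schwarz bounds the correlation with $Q-Q_C$ by $2^{-\Omega(n)}$. There are only $m^{O(t/n)}=2^{o(n)}$ sets $C$. Summing over them gives $\mathbb E[gQ]=2^{-\Omega(n)}$. ∎

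## 4 Worst-Case Rank from Any Invariant of Forms

**Theorem 4.1.** *Assume trapdoored matrices over the fixed finite field $\mathbb F$. Fix $k\ge1$ and $\delta>0$, let $N=(k+3)(n+1)$, and let $T,1/\varepsilon\le\mathrm{poly}(n)$. Suppose that, for all large $n$, a time-$T$ algorithm guesses an invariant of $k$ uniform bilinear forms on $\mathbb F^N$ with advantage $\varepsilon$. Then the rank of **any** $A\in\mathbb F^{n\times n}$ can be computed with high probability in time $\tilde O\big((T+n^{2+\delta})/\varepsilon^2\big)$. The same holds for quadratic forms and for alternating forms.*

The last sentence follows from the bilinear case. The maps taking $X$ to the quadratic form $x\mapsto xXx^{\mathsf T}$ and to the alternating form $X-X^{\mathsf T}$ are linear and surjective, and they commute with changes of variables. They therefore preserve both uniformity and invariance.

The proof uses the following lemma. Let $\xi=(Z_i,b_i,c_i)_{i\le k}$ consist of $k$ bilinear forms and $2k$ linear forms on $\mathbb F^{N-1}$. Say that $\xi$ *vanishes on* a subspace $V$ if every $Z_i$ is zero on $V\times V$ and every $b_i$ and $c_i$ is zero on $V$.

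**Lemma 4.2.** *Choose a uniform subspace $V\subseteq\mathbb F^{N-1}$ of dimension $d=n-1$, and then a uniform $\xi$ that vanishes on $V$. The distribution of $\xi$ is within statistical distance $\frac12q^{-n/2}$ of uniform.*

*Proof.* Vanishing on a subspace of dimension $j$ imposes $\kappa(j)=kj^2+2kj$ independent linear conditions. So the density of $\xi$ relative to uniform is
$$\rho(\xi)=q^{\kappa(d)}\Pr_V[\xi\text{ vanishes on }V].$$

Let $V$ and $V'$ meet in dimension $j$. Since $(V\otimes V)\cap(V'\otimes V')=(V\cap V')^{\otimes2}$, vanishing on both imposes $2\kappa(d)-\kappa(j)$ independent conditions. Hence, for uniform $\xi$ and independent $V,V'$,
$$\mathbb E\rho^2=\mathbb E\,q^{\kappa(\dim(V\cap V'))}.$$

The space $V$ has at most $q^{dj}$ subspaces of dimension $j$. Each lies in $V'$ with probability at most $q^{-(N-1-d)j}$. Using $\kappa(j)\le j(kd+2k)$, we get
$$\mathbb E\rho^2-1\le\sum_{j=1}^{d}q^{-j(N-1-(k+2)d-2k)}=\sum_{j=1}^dq^{-j(n+4)}\le q^{-n}.$$
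The statistical distance is $\frac12\mathbb E|\rho-1|\le\frac12(\mathbb E\rho^2-1)^{1/2}$. ∎

*Proof of Theorem 4.1.* We construct a pair sampler.

**The Construction.** Let $t=N-n+1$. For each $i\le k$, draw uniform $B_i\in\mathbb F^{n\times t}$, $C_i\in\mathbb F^{t\times n}$ and $D_i\in\mathbb F^{t\times t}$. Define
$$Y_i=\begin{pmatrix}0&B_i\\ C_i&D_i\end{pmatrix},\qquad K=\begin{pmatrix}h&0\\0&I_t\end{pmatrix}\in\mathbb F^{N\times(n+t)}.$$
Let $K'$ be $K$ with $(v,0)$ added to its last row. Output $X_i=KY_iK^{\mathsf T}$ and $X_i'=K'Y_iK'^{\mathsf T}$. Explicitly,
$$X_i=\begin{pmatrix}0&hB_i\\ C_ih^{\mathsf T}&D_i\end{pmatrix},\qquad X'_i=X_i+e_N\,(0,\ vB_i)+\begin{pmatrix}0\\ C_iv^{\mathsf T}\end{pmatrix}e_N^{\mathsf T},\tag{3}$$
where the zero vectors in the second formula have length $n-1$.

**The Dependent Case.** If $v$ is in the row space of $h$, then $K'$ is obtained by adding a combination of the first $n-1$ rows of $K$ to its last row. So $K'=SK$ with $\det S=1$, and $X'=S\cdot X$.

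**The Independent Case.** Suppose that $v$ and the rows of $h$ form a basis. Then all of $hB_i$, $vB_i$, $C_ih^{\mathsf T}$, $C_iv^{\mathsf T}$ and $D_i$ are independent and uniform.

For a pair of neighbors, let $Z_i$ be the common leading $(N-1)\times(N-1)$ block of $X_i$ and $X_i'$. Let $b_i$ and $c_i$ be the last row and last column of $X_i'-X_i$, without the corner entry. The tuple $\xi=(Z_i,b_i,c_i)_i$ is uniform. The remaining data are the outer coordinates of $X$ and the corner entries of $X'-X$, and these are uniform and independent of $\xi$.

By (3), our output is distributed exactly as a pair of neighbors conditioned on $\xi$ vanishing on the span of the first $n-1$ unit vectors.

For the analysis only, apply one matrix $S\oplus1$ to both outputs, with $S$ uniform in $SL_{N-1}$. This changes the value of no invariant, and it preserves the unconditioned distribution of neighbors. It moves the distinguished subspace to a uniform subspace of dimension $n-1$.

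By Lemma 4.2, the transformed pair is within distance $\frac12q^{-n/2}$ of a pair of neighbors. Since $(P(X)-P(X'))^2\in[0,4]$, Lemma 3.2 gives the second property of Definition 3.3.

**The Running Time.** Apply Lemmas 2.6 and 3.5. Then use Lemma 2.3 to replace $B_i$, $C_i$, $R_1$, $R_2$ and the matrices $S$ in the probes. Formula (3) needs $O(n)$ products of a trapdoored matrix with a vector, and so does each product $SX_iS^{\mathsf T}$. Every sampled pair and every probe thus costs $O(T+n^{2+\delta})$. ∎

## 5 Recovering Solutions and Determinants

### 5.1 The Whole Solution, by a Quantum Reduction

Here the guesser is a classical circuit, so that it can be evaluated in superposition. We count the Fourier transform on one element of $\mathbb F$ as one gate. The trapdoored matrices need only classical security.

**Theorem 5.1.** *Under the hypotheses of Theorem 3.1, suppose that the guesser or observer is given by Boolean circuits constructible in time $T$. Then a quantum algorithm solves $Ax=b$, for **any** nonsingular $A\in\mathbb F^{(n-1)\times(n-1)}$ and any $b$, with high probability in time $\tilde O\big((T+n^{1+\delta}(n+m))/\varepsilon^2\big)$.*

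*Proof.* Let $h=[A\mid-b]$ and $v=e_n^{\mathsf T}$. Then $v$ and the rows of $h$ form a basis. Any $z$ with $hz=0$ and $z_n\ne0$ gives the solution $x=(z_1,\dots,z_{n-1})/z_n$.

One trial proceeds as follows. Classically sample $r$, the private coins, and trapdoored matrices $R$ and $S$. These choices fix a function
$$g(w)=\mathcal A_r\!\left(S\begin{pmatrix}hR\\ w\end{pmatrix}\right)\in\{\pm1\}.$$
Its argument is a fixed matrix plus $(Se_n)w$. We can therefore build a circuit for $g$ in time $\tilde O(T+n^{1+\delta}(n+m))$.

Prepare the state $q^{-m/2}\sum_wg(w)|w\rangle$, apply the Fourier transform, and measure. This returns $y\in\mathbb F^m$ with probability $|\hat g(y)|^2$. The trial succeeds, with $z=Ry$, if $y$ belongs to
$$\Gamma=\{y:\ hRy=0,\ vRy\ne0\}.$$
Success can be checked within the same time bound.

Fix $r$ and $R$, and let $\phi(w)=P_r\binom{hR}{w}$. By Lemma 2.3, the average of $g(w)$ over $S$ and the private coins is within a negligible $\eta$ of $\phi(w)$, uniformly in $r$, $R$ and $w$. By Jensen's inequality and Parseval's identity, the success probability is at least $\sum_{y\in\Gamma}|\hat\phi(y)|^2-2\eta$.

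Since $P_r$ is invariant, $\phi$ is unchanged by adding to $w$ any vector in the row space of $hR$. So $\hat\phi(y)=0$ unless $hRy=0$. It follows that
$$\mathbb E_w\big(\phi(w)-\phi(w+vR)\big)^2=\sum_y|\hat\phi(y)|^2\,|1-\psi(vRy)|^2\le4\sum_{y\in\Gamma}|\hat\phi(y)|^2 .$$

For uniform $R$, the left side averages to at least $\varepsilon^2$ over $r$ and $R$, by (2) and Lemma 3.2. It is also the expectation of a bounded quantity computable in classical polynomial time, namely the product of two independent probe estimates of $\phi(w)-\phi(w+vR)$. So its average changes negligibly when $R$ is trapdoored.

A trial therefore succeeds with probability at least $\varepsilon^2/5$ for large $n$, and $\tilde O(1/\varepsilon^2)$ trials suffice. ∎

### 5.2 The Determinant

Let $s$ be the probability that a uniform $n\times n$ matrix is singular. Since $s\ge1/q$, zero is the best constant guess for the determinant. Over $\mathbb F_2$, Theorem 3.1 therefore already turns success probability $s+\varepsilon$ into a worst-case algorithm. For larger fields, we combine it with multiplicative self-correction in the style of [VZ, HL].

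**Theorem 5.2.** *Assume trapdoored matrices over a fixed field with $q\ge3$ elements, and let $\ell$ be the least prime factor of $q-1$. Let $\delta>0$ and $T,1/\varepsilon\le\mathrm{poly}(n)$. Suppose that, for all large $n$, a time-$T$ algorithm $\mathcal B$ computes the determinant of a uniform $n\times n$ matrix with probability at least*
$$s+\frac{1-s}{\ell}+\varepsilon .$$
*Then the determinant of **any** $n\times n$ matrix can be computed with high probability in classical time $\tilde O\big((T+n^{2+\delta})/\varepsilon^2\big)$.*

*Proof.* The determinant is a row invariant, so Theorem 3.1 decides whether the input $A$ is singular. Assume that it is not.

For uniform $M\in GL_n$, let $\nu$ be the distribution of $\mathcal B(M)/\det M$. The hypothesis gives $\nu(1)\ge1/\ell+\varepsilon$.

For uniform $c\in\mathbb F^*$ and $S\in SL_n$, the matrix $M=S\,\mathrm{diag}(c,1,\dots,1)\,A$ is uniform in $GL_n$. Hence $\mathcal B(M)/c$ has distribution $\nu_A(z)=\nu(z/\det A)$. With $\tilde O(1/\varepsilon^2)$ samples, estimate both $\nu_A$ and $\nu=\nu_I$ pointwise to within $\varepsilon/(10q)$. Output a $d\in\mathbb F^*$ for which the estimates of $\nu_A(z)$ and $\nu(z/d)$ differ by at most $\varepsilon/(5q)$ for every $z$.

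The true determinant passes this test. To see that no other value does, take $g\in\mathbb F^*$ with $g\ne1$. Its order is at least $\ell$, so some power of $g$ has $\nu$-mass at most $1/\ell$. Along the sequence $1,g,g^2,\dots$, the mass thus drops by at least $\varepsilon$ in fewer than $q$ steps. Hence $|\nu(z)-\nu(gz)|\ge\varepsilon/q$ for some $z$, which exceeds the tolerance plus the two estimation errors.

Replacing each $S$ by a trapdoored matrix gives the running time. ∎

**Remark.** An algorithm that knows only $(\det M)^\ell$ succeeds with probability $s+(1-s)/\ell$ by guessing an $\ell$-th root. Any lower threshold would therefore yield a reduction from the determinant to its $\ell$-th power.

## 6 Summary, Discussion and Open Problems

Assuming trapdoored matrices over a fixed finite field, singularity is the easiest nontrivial invariant of a random matrix under row operations or changes of variables. Cryptography has one job in the proof: it makes multiplication by a random matrix about as cheap as reading the input. The hardness of all invariants then follows from their sensitivity to a single row.

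Some restrictions are needed for such a statement. The basis must be random, since the reduced echelon form displays many invariants directly. The choice of field also matters. A Gaussian $n\times2n$ real matrix is well conditioned with high probability, so iterative methods approximate the projection of a vector onto its row space in $\tilde O(n^2)$ operations.

The first open problem concerns similarity, $X\mapsto SXS^{-1}$. Here the first two nontrivial coefficients of the characteristic polynomial are nonconstant invariants computable in $O(n^2)$ time. Under a natural worst-case hypothesis, are they the only spectral information that a nearly quadratic algorithm can guess about a random matrix?

Second, our reductions pay a factor $1/\varepsilon^2$, so they say nothing about advantages below $n^{-(\omega-2)/2}$. Can every inverse-polynomial advantage be excluded? Finally, we do not know whether Theorem 3.1 holds without a cryptographic assumption, or whether Theorem 5.1 has a classical counterpart.

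## References

- **[AC]** M. Adcock and R. Cleve. A quantum Goldreich–Levin theorem with cryptographic applications. STACS 2002.
- **[AGGS]** V. R. Asadi, A. Golovnev, T. Gur and I. Shinkar. Worst-case to average-case reductions via additive combinatorics. STOC 2022.
- **[AGGSS]** V. R. Asadi, A. Golovnev, T. Gur, I. Shinkar and S. Subramanian. Quantum worst-case to average-case reductions for all linear problems. arXiv:2212.03348.
- **[BGH]** J. Buhler, R. Gupta and J. Harris. Isotropic subspaces for skewforms and maximal abelian subgroups of $p$-groups. Journal of Algebra, 1987.
- **[BJN]** M. Braverman, A. Jain and S. Newman. Optimal marginal mixing for transvection-based trapdoored matrices over large fields. arXiv:2611.05573.
- **[BLR]** M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. STOC 1990.
- **[BN]** M. Braverman and S. Newman. Sublinear-overhead secure linear algebra on a dishonest server. arXiv:2502.13060.
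- **[CMS]** G. Couteau, N. Melissaris and T. R. Sajith. Hardness self-amplification in linear algebra and fine-grained cryptography. arXiv:2611.04680.
- **[DVV]** A. Degwekar, V. Vaikuntanathan and P. N. Vasudevan. Fine-grained cryptography. CRYPTO 2016.
- **[HL]** M. Hhan and H. Lee. Trapdoored Clifford operators and applications. arXiv:2610.01848.
- **[HS]** S. Hirahara and N. Shimizu. Error-correction of matrix multiplication algorithms. STOC 2025.
- **[IK]** Y. Ishai and E. Kushilevitz. Randomizing polynomials: a new representation with applications to round-efficient secure computation. FOCS 2000.
- **[KMS]** S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. FOCS 2018.
- **[Lev]** L. A. Levin. One-way functions and pseudorandom generators. Combinatorica, 1987.
- **[LQTZ]** Y. Liu, Y. Qiao, G. Tang and C. Zhang. The planted tensor problem over finite fields: algorithms and cryptography. arXiv:2609.31256.
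- **[OSG]** Worst-case to average-case reductions for linear algebra: optimal, simple, and general. arXiv:2612.21504.
- **[Ric]** H. G. Rice. Classes of recursively enumerable sets and their decision problems. Transactions of the AMS, 1953.
- **[VZ]** V. Vaikuntanathan and O. Zamir. Improving algorithmic efficiency using cryptography. arXiv, February 2025; SODA 2026.
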